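# From the ELBO with Data Augmentation to Samples: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kingma and Gao showed that a diffusion loss with monotonic weighting is an evidence lower bound (ELBO) for noise-augmented data. That bound concerns the intermediate states of the reverse process. We ask whether it extends to the generated samples, so that augmented samples are close to augmented data.

With unlimited computation it extends without loss. In polynomial time, the answer depends on how fast the weighting decays in the log signal-to-noise ratio $\lambda$. For a weighting of order $e^{-b\lambda}$ and excess loss $\varepsilon$, the best attainable guarantee is $\varepsilon^{\min(1,4/b)}$, up to polynomial factors in the dimension and an arbitrarily small loss in the exponent, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The threshold arises because a sampler can efficiently match three moments, but not four.

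The two weightings proposed by Kingma and Gao lie on opposite sides. The sigmoidal weighting admits a nearly linear guarantee, and EDM-monotonic admits no positive power of $\varepsilon$. Neither admits a dimension-free guarantee, and nor does flow matching.

## 1 Introduction

Diffusion models are trained by denoising at many noise levels, with a weighting function that sets the importance of each level. Kingma and Gao (2023) gave this practice a likelihood interpretation: when the weighting is monotonic, the loss is an average of negative ELBOs of noise-perturbed data, up to a constant. Their monotonic weightings also gave state-of-the-art ImageNet samples.

The theorem compares noisy data with the state of the reverse process at the same noise level. That state need not resemble a finished sample with noise added, because the process continues through levels that the loss barely weights. The natural strengthening would therefore compare *augmented data* with *augmented samples*, at the same noise levels and with the same weights. We determine the best power of the excess loss for which such a bound holds, allowing any polynomial-time use of the trained network.

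The rest of the paper proceeds as follows:

- Section 2 describes the model and the class of samplers.
- Section 3 states the desired bound and shows that it holds if computation is free.
- Section 4 contains the main result: the optimal exponent in polynomial time is $\min(1,4/b)$.
- Section 5 shows that a polynomial loss in the dimension is unavoidable, even below the threshold.

### 1.1 Related work

Likelihood bounds for continuous-time diffusion were given by Song et al. (2021) and Kingma et al. (2021). Kim et al. (2022), Kingma and Gao (2023), and Shi and Titsias (2025) treat monotonic weightings. Their bounds concern intermediate marginals, or a model completed by an ideal decoder. Beyler and Bach (2025) analyze particular final denoising steps. We know of no earlier bound on the optimal exponent for augmented samples.

Xun and Price (2026) and Wang and Zhang (2026) prove polynomial lower bounds on the number of network calls needed to sample a smoothed distribution. Our lower bounds exclude every polynomial running time. Montanari and Vu (2025) show that diffusion sampling can fail when optimal denoising is conjecturally intractable. In our main example, an explicit polynomial-time denoiser is nearly optimal for the weighted loss.

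Realizing prescribed moments on bit strings is known to be NP-hard (Pitowsky, 1991; for samplers, Kurkin et al., 2026, and Crognaletti et al., 2026). Here the hardness must survive access to an accurate denoiser, which reveals many more moments. We arrange this with secret sharing, following Chaum (1988) and Ishai et al. (2003). Broadbent and Grilo (2020) use a similar idea for quantum marginals.

Our sampler uses localizing matrices (Lasserre, 2001) and moment comparison for Gaussian mixtures (Wu and Yang, 2020). A related divide between degrees three and four occurs for local minima of polynomials (Ahmadi and Zhang, 2022).

## 2 Model

### 2.1 Forward process

The data distribution $q$ is supported on $[-1,1]^d$. At log-SNR $\lambda$, we observe
$$z=x+\sigma n,\qquad \sigma=e^{-\lambda/2},\qquad n\sim\mathcal N(0,I).$$
Other Gaussian forward processes differ by a rescaling of $z$, which changes no divergence below. We let $\lambda$ range over $\mathbb R$. For a finite measure $\nu$, write $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$ and $\nu(f)=\int f\,d\nu$.

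### 2.2 Generative model

A *denoiser* is a measurable function $\hat x(z,\sigma)$ with values in $[-1,1]^d$. Clipping to this cube can only lower the loss. With $\gamma=\sigma^{-2}$, the reverse SDE is
$$dY_\gamma=\hat x(Y_\gamma/\gamma,\gamma^{-1/2})\,d\gamma+dB_\gamma,\qquad Y_0=0. \tag{1}$$
Its intermediate marginal $p^{(\sigma)}$ is the law of $Y_\gamma/\gamma$.

More generally, a *sampler* is a randomized algorithm that receives $d$ and $\varepsilon\in(0,1/2]$, queries $\hat x$, and returns a point of $\mathbb R^d$. We denote its output law by $p$. It is *efficient* if it runs in time polynomial in $d$ and $1/\varepsilon$. Appendix C gives the conventions for finite precision.

## 3 Diffusion Objectives and Samples

### 3.1 The weighted loss

Write a weighting $w(\lambda)$ as $W(\sigma)=w(-2\log\sigma)$. Throughout, $W$ is nondecreasing, right-continuous and not identically zero, with $W(0+)=0$ and $W(\sigma)=O(\sigma)$ as $\sigma\to\infty$.

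We say that $w$ has *rate* $b>0$ if $w(\lambda)=\Theta(e^{-b\lambda})$ as $\lambda\to\infty$. It has *rate at least* $b$ if $w(\lambda)=O(e^{-b\lambda})$. We set $a=2b$, so that $e^{-b\lambda}=\sigma^a$.

The excess of the weighted loss over that of the optimal denoiser is
$$\mathcal E_w(q)=\int_0^\infty W(\sigma)\,e(\sigma)\,\frac{d\sigma}{\sigma^3},\qquad e(\sigma)=\mathbb E\big\|\hat x(z,\sigma)-\mathbb E[x\mid z]\big\|^2 .$$
Girsanov's theorem gives $\mathrm{KL}(q_\sigma\|p^{(\sigma)})\le\int_\sigma^\infty e(s)s^{-3}ds$. Integrating against $dW$ yields the population form of Kingma and Gao's theorem:
$$\int \mathrm{KL}(q_\sigma\|p^{(\sigma)})\,dW(\sigma)\le\mathcal E_w(q). \tag{2}$$

### 3.2 The augmented divergence of samples

The corresponding quantity for the output of a sampler is
$$\boxed{D_w(q\|p)=\int \mathrm{KL}(q_\sigma\|p_\sigma)\,dW(\sigma).}$$
By data processing, the integrand is nonincreasing in $\sigma$, so
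$$W(\sigma)\,\mathrm{KL}(q_\sigma\|p_\sigma)\le D_w(q\|p). \tag{3}$$

The reverse SDE does not turn (2) into a bound on $D_w$. For example, take $d=1$, $q=\delta_0$ and $\hat x=\mathbf 1\{\sigma<s\}$. If $b>1$, the excess loss tends to zero with $s$, yet the SDE always ends at $1$. A suitable output distribution nevertheless exists.

**Proposition 1.** *For every denoiser there is a distribution $p^*$ on the cube such that $D_w(q\|p^*)\le\mathcal E_w(q)$ for all $q$.*

*Proof.* This is the information projection argument of Csiszár (1975). The functional $\mathcal K(p)=\int\mathrm{KL}(p_\sigma\|p^{(\sigma)})\,dW$ is weakly lower semicontinuous, so it has a minimizer $p^*$ among distributions on the cube. Suppose $\mathcal E_w(q)<\infty$, and let $p^t=(1-t)p^*+tq$. Expanding the logarithms gives
$$(1-t)\mathcal K(p^*)+t\mathcal K(q)=\mathcal K(p^t)+(1-t)D_w(p^*\|p^t)+tD_w(q\|p^t).$$
Since $\mathcal K(p^t)\ge\mathcal K(p^*)\ge0$, we obtain $D_w(q\|p^t)\le\mathcal K(q)$. Let $t\to0$, and use lower semicontinuity and (2). ∎

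Any obstruction is therefore computational.

## 4 The optimal guarantee for efficient samplers

A sampler *attains exponent* $\beta\in(0,1]$ if there is a constant $C$ such that, for all dimensions, data distributions and denoisers,
$$\mathcal E_w(q)\le\varepsilon\quad\Longrightarrow\quad D_w(q\|p)\le C\,d^{\,C}\varepsilon^{\beta}.$$

> **Theorem 1.**
> (i) If $w$ has rate $b$, every exponent $\beta<\min(1,4/b)$ is attained by an efficient sampler.
>
> (ii) If $w$ has rate at least $b$, no efficient sampler attains an exponent $\beta>4/b$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even if the denoiser runs in polynomial time and the sampler is given its code.

**Table 1.** Consequences for monotonic weightings, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. All but the fourth row appear in Kingma and Gao (2023).

| Weighting | Rate $b$ | Supremum of attainable exponents |
|---|---|---|
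| Flow matching, or $\mathbf v$-prediction with cosine schedule | $1/2$ | $1$ |
| Sigmoidal | $1$ | $1$ |
| InDI | $3/2$ | $1$ |
| $\mathrm{sigmoid}(-\lambda)^b$, $b>4$ | $b$ | $4/b$ |
| EDM-monotonic, or "5-bit-like" | at least $b$ for all $b$ | none is attainable |

### 4.1 Four moments are hard

We reduce from solving systems of quadratic equations over $\mathbb F_2$, which is NP-complete. The following three lemmas are proved in Appendix A. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$.

The first lemma hides a solution from all moments up to a prescribed degree.

**Lemma 1.** *Fix $r\ge1$. From a quadratic system one can construct, in polynomial time, a power of two $k$ at least the size of the system, a membership test for a set $V\subseteq\{\pm1\}^k$, and a quartic polynomial $F$, such that:*

1. *Any element of $V$ yields a solution in polynomial time.*
2. *$F$ is a sum of $O(k)$ monomials with bounded coefficients, and $F(x)\ge\sum_i(x_i^2-1)^2$. It vanishes on $V$, and $F(x)\ge1/16$ whenever $\operatorname{sgn}x\notin V$.*
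3. *If the system is solvable, there is a distribution $\nu$ on $V$ whose moments of degree at most $r$ are computable in polynomial time from the system alone.*

For $0<\tau\le1$, let $\nu^\tau$ be the law of $\tau U$ with $U\sim\nu$. The known moments suffice to denoise it.

**Lemma 2.** *Let $w$ have rate at least $b$, and let $r\ge b$. There is a denoiser $\hat x_{\tau,r}$, computable in polynomial time from the moments of $\nu$ of degree at most $r$, such that*
$$\mathcal E_w(\nu^\tau)\le Ck^{2r+1}\tau^a, \tag{4}$$
$$\int_t^\infty W(\sigma)e(\sigma)\frac{d\sigma}{\sigma^3}\le Ck^{2r+1}t^a(\tau/t)^{2r+2}\qquad(\tau\le t\le1). \tag{5}$$
*Here $C$ depends only on $w$ and $r$.*

A sample that encodes no solution shifts a quartic statistic by order $\tau^4$. About $\tau^{-8}$ noisy samples expose this shift.

**Lemma 3.** *Fix $\sigma>0$ and let $m\ge k^6\tau^{-8}$. There is an event $\mathcal A\subseteq(\mathbb R^k)^m$ such that, for $x=(x_1,\dots,x_m)$:*

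- *if $x_i\in\tau V$ for every $i$, then $\Pr(x+\sigma n\in\mathcal A)=O(1/k)$;*
- *if $\operatorname{sgn}x_i\notin V$ for every $i$, then $\Pr(x+\sigma n\notin\mathcal A)=O(1/k)$.*

*The constants depend only on $\sigma$.*

*Proof of Theorem 1(ii).* Suppose an efficient sampler attains $\beta>8/a$. Apply Lemma 1 to a solvable system, with $r=\lceil b\rceil$. Set $d=k$, $\tau=k^{-A}$ and $q=\nu^\tau$, where $A$ is a large fixed integer. Run the sampler on $\hat x_{\tau,r}$, with $\varepsilon$ equal to the right side of (4).

Fix $\sigma$ with $W(\sigma)>0$. By (3),
$$\mathrm{KL}(q_\sigma\|p_\sigma)\le C'k^{C'}\tau^{a\beta},$$
where $C'$ does not depend on $A$. Let $m=k^6\tau^{-8}$. Since $a\beta>8$, we can choose $A$ so that $m\,\mathrm{KL}(q_\sigma\|p_\sigma)\to0$ as $k\to\infty$. Pinsker's inequality and the first part of Lemma 3 give $p_\sigma^{\otimes m}(\mathcal A)=o(1)$.

By the second part, with probability $1-o(1)$ one of $m$ independent outputs has its sign vector in $V$, and hence yields a solution. All runs together take polynomial time. On an arbitrary system we impose the same time limit and accept only a verified solution. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

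### 4.2 Three moments are tractable

A *pseudo-measure* on the box $c+[-t,t]^d$ is a linear functional $\Lambda$ on polynomials of degree at most three such that
$$\Lambda\big((t\pm(x_i-c_i))f^2\big)\ge0\qquad\text{for every $i$ and every affine $f$}.$$
These are $2d$ linear matrix inequalities, and every measure on the box satisfies them. Conversely, a pseudo-measure can be realized on a larger set.

**Lemma 4.** *Given such a $\Lambda$, one can construct in polynomial time a measure that agrees with $\Lambda$ through degree three and is supported within distance $20d^4t$ of $c$. If the measure is nonzero, its normalization can be sampled in polynomial time.*

Our sampler grows a tree of reverse trajectories and attaches a pseudo-measure to each node. A convex program chooses these so that the mass below each node reproduces the moments estimated from its children. In this way, estimates at heavily weighted noise levels correct those at lightly weighted ones. Lemma 4 then turns the solution into a distribution.

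The tree stops at the scale $s=\varepsilon^{1/a}$. Errors in fourth moments at that scale contribute about $s^8=\varepsilon^{4/b}$. Appendix B proves Lemma 4 and Theorem 1(i).

## 5 Dependence on the dimension

Proposition 1 has no dimension factor. An efficient sampler needs one for every $b>0$.

> **Theorem 2.** Let $w$ have rate at least $b$. Fix $0<\kappa<b/4$, $\sigma>0$ and $c>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient sampler, run with $\varepsilon=d^{-\kappa}$, satisfies for all large $d$
> $$\mathcal E_w(q)\le d^{-\kappa}\quad\Longrightarrow\quad \mathrm{TV}(q_\sigma,p_\sigma)\le1-c .$$

By (3) and Pinsker's inequality, this excludes every bound $D_w\le f(\varepsilon)$ with $f(0+)=0$. It also excludes $D_w\le Cd^\kappa\varepsilon$ for $\kappa<b/4$. That range is $\kappa<1/8$ for flow matching and $\kappa<1/4$ for the sigmoidal weighting.

*Proof.* We put many independent blocks in one data point and add a key block. At low noise, the denoiser helps only if the query contains a valid key.

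Let $r_0=\lceil b\rceil$, and let $A\ge3$ be a large fixed integer. Apply Lemma 1 to a solvable system with $r=\max(r_0,4A+2)$. Set
$$\tau=k^{-A},\quad t=k^2\tau,\quad \tau_0=k^3\tau,\quad m=k^{8A+6},\quad q=\nu^{\tau_0}\otimes(\nu^\tau)^{\otimes m}.$$
The dimension is $d=(m+1)k$. On the key block $z_0$, use $\hat x_{\tau_0,r_0}$. On each other block, use $\hat x_{\tau,r}$ at noise levels at least $t$. Below $t$, return the exact posterior mean of the block if $\operatorname{sgn}z_0\in V$, and zero otherwise.

There are three contributions to the excess loss.

- By (4), the key contributes at most $Ck^{2r_0+1}\tau_0^a$.
- By (5), the other blocks contribute at most $Cmk^{-2r-3}t^a\le Ct^a$ above level $t$.
- At level $s<t$, the key is invalid with probability at most $ke^{-\tau_0^2/(2s^2)}$. These levels contribute at most $W(1)\,dk\,\tau_0^{-2}e^{-k^2/2}$.

The total is $O(k^{2r_0+1+3a-aA})$. Since $\kappa<a/8$, it is at most $d^{-\kappa}$ once $A$, and then $k$, is large enough.

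Suppose $\mathrm{TV}(q_\sigma,p_\sigma)\le1-c$. By Lemma 3, with probability at least $c-o(1)$ some output block has its sign vector in $V$. Now simulate the sampler, stopping if any query has $\operatorname{sgn}z_0\in V$. Until then, every answer is computable in polynomial time. Such a query and such an output both yield a solution, so the simulation finds one with probability at least $c-o(1)$. Repetition gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## 6 Conclusion and Discussion

Monotonicity suffices for a likelihood interpretation of the loss, and for the existence of a sample distribution with the same guarantee. Reaching that guarantee efficiently depends on the tail of the weighting. Up to rate four, a nearly linear bound survives at polynomial cost in the dimension. Beyond it, the exponent falls to $4/b$.

Two quantitative questions remain: whether the endpoint exponent is attained, and what the optimal power of $d$ is.

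## References

- A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 2022.
- E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. Preprint, 2025.
- A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.
- D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1988.
- G. Crognaletti et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529, 2026.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.
- D. Kim, S. Shin, K. Song, W. Kang, and I.-C. Moon. Soft truncation. *ICML*, 2022.
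- D. P. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. arXiv:2303.00848, 2023.
- D. P. Kingma, T. Salimans, B. Poole, and J. Ho. Variational diffusion models. *NeurIPS*, 2021.
- A. Kurkin, R. Molteni, and V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.
- J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 1991.
- J. Shi and M. K. Titsias. Demystifying diffusion objectives: Reweighted losses are better variational bounds. arXiv:2511.19664, 2025.
- Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
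- S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A: Proofs for the lower bounds

### A.1 Proof of Lemma 1

**Construction.** Replace each unknown by a sum of $2r+1$ new bits, called its *shares*. After expansion, each equation reads $t_1+\dots+t_M=0$, where each term is a constant or a product of at most two shares. Pad with zero terms so that $M>r$.

For each equation, put a new bit $f_{ll'}$ on every edge of a complete graph on $M$ vertices. At each vertex impose the check
$$t_l+\sum_{l'\ne l}f_{ll'}=0 .$$
Evaluate each check by its own chain of gates with at most two inputs: first compute $t_l$, then add the edge bits.

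The coordinates are the shares, the edge bits and the gate outputs, with a bit $y$ stored as $(-1)^y$. Pad to length $k$ with coordinates that are checked to equal $1$. Let $V$ consist of the assignments that respect all gates and checks. Summing the checks of an equation recovers that equation, which proves item 1.

**The polynomial.** Let $g$ denote the multilinear extension of a gate, and set
$$F(x)=\sum_i(x_i^2-1)^2+\sum_{\rm gates}\big(x_{\rm out}-g(x_{\rm in})\big)^2+\sum_{\rm checks}(x_{\rm check}-1)^2 .$$
If $F(x)<1/16$, then $|x_i-\operatorname{sgn}x_i|<1/4$ for all $i$. The coefficients of $g$ have absolute sum at most $2$, so taking signs changes $g$ by at most $9/8$. Every residual at $\operatorname{sgn}x$ is then at most $1/4+1/4+9/8<2$ in absolute value, and is therefore zero. This proves item 2.

**The moments.** Fix a solution. Draw the shares uniformly subject to their sums, and then draw the edge bits uniformly subject to the checks. On a connected graph, prescribed vertex parities are realizable exactly when they sum to zero, and the number of realizations is then independent of the parities. So this defines a distribution $\nu$ on $V$.

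Any $r$ coordinates are determined by the edge bits touching a set $S$ of at most $r$ vertices, together with at most $2r$ shares, including those in the terms of $S$. These shares are independent and uniform.

Condition on all shares. The edge bits touching $S$ are then uniform subject to the checks in $S$. Indeed, in each equation the remaining vertices span a nonempty complete graph, and their residual parities sum to zero. Every such partial assignment thus has the same number of extensions.

This description does not involve the solution. For each of the at most $4^r$ values of the relevant shares, the chosen bits are affine functions of the edge bits. Gaussian elimination gives the expectation of the product of their signs. ∎

### A.2 Proof of Lemma 2

Put $h=\tau z/\sigma^2$. Since $\|U\|$ is constant, the posterior mean is
$$\tau\,\frac{\mathbb E[Ue^{\langle h,U\rangle}]}{\mathbb E[e^{\langle h,U\rangle}]}.$$
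For $\sigma\ge\tau$ and $\|h\|_1\le1/2$, define $\hat x_{\tau,r}$ by replacing the exponential with its Taylor polynomial $T$ of degree $r-1$. For $\sigma\ge\tau$ and $\|h\|_1>1/2$, return zero. For $\sigma<\tau$, return $\tau\operatorname{sgn}z$.

On $[-1/2,1/2]$ we have $T(y)\ge1/2$ and $|T(y)-e^y|\le2|y|^r$. Hence the output lies in the cube, and for all $\sigma\ge\tau$,
$$\big\|\hat x_{\tau,r}-\mathbb E[x\mid z]\big\|_\infty\le7\tau(2\|h\|_1)^r. \tag{6}$$
Substituting $h=(\tau/\sigma)^2U+(\tau/\sigma)n$ gives
$$e(\sigma)\le Ck^{2r+1}\tau^2(\tau/\sigma)^{2r}.$$
Since $W(\sigma)\le C(\sigma^a+\sigma^{a+1})$ and $2r\ge a$, integration proves (5).

For $\sigma<\tau$, the excess error is at most the full squared error, so $e(\sigma)\le4k\tau^2e^{-\tau^2/(2\sigma^2)}$. These levels contribute at most $4kW(\tau)$. Adding (5) with $t=\tau$ proves (4). ∎

### A.3 Proof of Lemma 3

Define
$$F_\tau(y)=\tau^4F(y/\tau),\qquad \widetilde F=\Big(1-\tfrac{\sigma^2}{2}\Delta+\tfrac{\sigma^4}{8}\Delta^2\Big)F_\tau,$$
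where $\Delta$ is the Laplacian. Then $\mathbb E\widetilde F(y+\sigma n)=F_\tau(y)$.

The polynomial $\widetilde F$ is a sum of $O(k)$ monomials with bounded coefficients, and $\widetilde F(y+\sigma n)-\widetilde F(y)$ has degree at most three in $y$. Lemma 1 also gives $\|y\|_\infty^4\le2F_\tau(y)+2$. Therefore
$$\operatorname{Var}\widetilde F(y+\sigma n)\le Ck^2(1+\|y\|_\infty^6)\le C'k^2\big(1+F_\tau(y)^{3/2}\big).$$

For $z=x+\sigma n$, the statistic $S=\sum_i\widetilde F(z_i)$ thus has mean $M=\sum_iF_\tau(x_i)$ and variance at most $C'k^2(m+M^{3/2})$. Take $\mathcal A=\{S\ge m\tau^4/32\}$.

In the first case of the lemma, $M=0$. In the second, $M\ge m\tau^4/16$. By Chebyshev's inequality, both error probabilities are at most
$$C''k^2\big((m\tau^8)^{-1}+(m\tau^4)^{-1/2}\big)=O(1/k).\qquad∎$$

## Appendix B: Proof of the upper bound

### B.1 Proof of Lemma 4

Rescale the box to $[-1,1]^d$. The constraints give $|\Lambda(x_if^2)|\le\Lambda(f^2)$. They also give $\Lambda(x_i^2)\le\Lambda(1)$, because
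$$2(1-x_i^2)=(1-x_i)(1+x_i)^2+(1+x_i)(1-x_i)^2 .$$
If $\Lambda(1)=0$, these inequalities force $\Lambda=0$. Otherwise, normalize so that $\Lambda(1)=1$. The mean then lies in the cube, and the covariance $\Sigma$ is positive semidefinite with trace at most $d$.

Use centered orthonormal coordinates $y$ in which $\Sigma$ is diagonal, with entries $\Sigma_1\ge\dots\ge\Sigma_d$. For affine $f$ we have $|\Lambda(y_if^2)|\le2\sqrt d\,\Lambda(f^2)$. Polarization gives $|\Lambda(y_iy_jy_l)|\le2\sqrt{d\,\Sigma_j\Sigma_l}$. Consequently,
$$\Lambda(\langle h,y\rangle^3)=\sum_{i\le j\le l}c_{ijl}h_ih_jh_l,\qquad |c_{ijl}|\le12\sqrt{d\,\Sigma_j\Sigma_l}.$$

Let $M=6d^4$, and let $\xi,\xi'$ be independent uniform signs. For each nonzero coefficient, form a mixture component
$$M\Big(\xi e_i+\xi'e_j+\operatorname{sgn}(c_{ijl})\,\xi\xi'\sqrt{\Sigma_l/\Sigma_j}\,e_l\Big)$$
with weight
$$\frac{|c_{ijl}|}{6M^3\sqrt{\Sigma_l/\Sigma_j}}\le\frac{2\sqrt d\,\Sigma_j}{M^3}.$$
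This component has mean zero and contributes exactly $c_{ijl}h_ih_jh_l$ to the third moment. Its contribution to the covariance is diagonal and at most $(6\sqrt d/M)\Sigma$.

There are at most $d^3$ components. Their total weight is at most $1/2$, and their total covariance is at most $\Sigma$. Give the remaining weight to a vector of independent symmetric signs, scaled coordinatewise to supply the missing covariance. Its third moments vanish, and its norm is at most $\sqrt{2d}$. After restoring the mean, all points have norm at most $3M+\sqrt d\le20d^4$. ∎

### B.2 Parameters

Fix an integer $J\ge3$ and set
$$\bar a=\min(a,8),\quad \rho=\varepsilon^{1/(aJ)},\quad s_j=\rho^j,\quad \eta=\rho^{-a}\varepsilon^{\bar a/a},$$
$$R=\lceil aJ\rceil,\qquad L=\sqrt{2\log(4Jd/\varepsilon)} .$$
In this appendix, $\lesssim$ hides a factor $C(dL)^C$, where $C$ depends only on $w$ and $J$. We will prove
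$$D_w(q\|p)\lesssim\rho^{-2a-1}\eta=\varepsilon^{\min(1,4/b)-(3a+1)/(aJ)}. \tag{7}$$
Taking $J$ large then gives Theorem 1(i).

Let $p^{\rm G}=\mathcal N(0,I)$. Direct Gaussian calculations and convexity give
$$\mathrm{KL}(q_\sigma\|p^{\rm G}_\sigma)\le\tfrac d2\log(1+\sigma^{-2}),\qquad \frac{q_\sigma}{p^{\rm G}_\sigma}\le e^{d/2}(1+\sigma^{-2})^{d/2}. \tag{8}$$
If $\rho>1/(100d^5L)$, then $1\lesssim\eta$, and returning a sample of $p^{\rm G}$ proves (7). So assume $\rho\le1/(100d^5L)$.

For finite measures, write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Then $H$ is a metric, and $H^2$ is jointly convex and subadditive. For probability measures,
$$H^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\big(2+\log\|d\mu/d\nu\|_\infty\big)H^2(\mu,\nu). \tag{9}$$
The last inequality follows from $u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2$.

### B.3 The model chain and the data chain

Let $h=\varepsilon/d$, and take the grid $\{(i+\zeta)h:i\ge0\}$ with $\zeta$ uniform on $(0,1)$. Discretize (1) by freezing the drift at the latest grid point, with zero drift before the first one.

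Set $\gamma_j=\sum_{i=1}^js_i^{-2}$. Let $\omega_j$ record $\zeta$ and the values of $Y$ at $\gamma_1,\dots,\gamma_j$ and at all grid points up to $\gamma_j$. Call the law of this chain $P$. Its transitions can be sampled efficiently.

Let $Q^0$ be the law obtained from $Y_\gamma=\gamma x+B_\gamma$ with $x\sim q$. A subscript $j$ denotes the marginal of $\omega_j$. In its own filtration, this process has drift $x^*_\gamma=\mathbb E[x\mid Y_\gamma]$, a martingale of norm at most $\sqrt d$. Girsanov's theorem and orthogonality of martingale increments give
$$\mathrm{KL}(Q^0_j\|P_j)\le hd+\frac h2\,\mathbb E_\zeta\sum_{\text{grid }\gamma\le\gamma_j}e(\gamma^{-1/2})\le\varepsilon+\frac{\varepsilon}{W(\gamma_j^{-1/2})}\lesssim\varepsilon s_j^{-a}.$$
The term $hd$ covers the initial interval and the telescoping increments of $\mathbb E\|x^*_\gamma\|^2$.

Under $Q^0$ we have $s_j^2(Y_{\gamma_j}-Y_{\gamma_{j-1}})=x+s_jn_j$, with independent standard Gaussian $n_j$. Let $Q$ be $Q^0$ conditioned on $\|n_j\|_\infty\le L$ for all $j\le J$. This event fails with probability at most $\varepsilon/2$, so
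$$H^2(Q_j,P_j)\lesssim\varepsilon s_j^{-a}. \tag{10}$$
Under $Q$, the law of $x$ is still $q$, and $n_{j+1}$ is a truncated Gaussian independent of $(x,\omega_j)$.

Finally, define centers as functions of the history. Set $c_0=0$, and obtain $c_j$ by clipping $s_j^2(Y_{\gamma_j}-Y_{\gamma_{j-1}})$ to the box $c_{j-1}+[-2Ls_{j-1},2Ls_{j-1}]^d$. Under $Q$ the clipping is inactive, and $\|x-c_j\|_\infty\le Ls_j$.

### B.4 The sampler

**Tree.** Draw $\omega_0$ at the root. Give every node of depth $j<J$ exactly $N=\lceil1/\varepsilon\rceil$ children, drawn independently from $P(\cdot\mid\omega_j)$.

Below, $u$ denotes a node of depth $i$ and $v$ a node of depth $j$. We write $\operatorname{avg}_j$ for the average over depth $j$, and $\operatorname{avg}_{j|u}$ for the average over descendants of $u$ at that depth. A node is its own descendant.

**Moment estimates.** Let $\phi_u(x)$ list all monomials of degrees $0,\dots,R$ in $(x-c_u)/s_i$. For $i<J$, define the polynomial vector $\psi_u$ and the estimate $\hat m_u$ by
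$$\mathbb E\,\psi_u(x+s_{i+1}n)=\phi_u(x),\qquad \hat m_u=\operatorname{avg}_{i+1|u}\psi_u(c_v),$$
where $n$ is the truncated Gaussian. Convolution acts on polynomials as the identity plus a degree-lowering map. So $\psi_u$ exists and has coefficients $\lesssim1$ in the scaled variable. In particular, $\|\psi_u(c_v)\|\lesssim1$.

**Convex program.** At each node, choose a pseudo-measure $\Lambda_v$ on $c_v+[-Ls_j,Ls_j]^d$ with $\Lambda_v(1)\le4^J$. Apply $\Lambda_v$ to a polynomial of higher degree by first taking its cubic Taylor polynomial at $c_v$. Put $A_u=\sum_{j\ge i}\operatorname{avg}_{j|u}\Lambda_v(\phi_u)$, and minimize
$$\Phi=\sum_{i<J}s_i^a\operatorname{avg}_i\|A_u-\hat m_u\|^2+\sum_{j\le J}s_j^{\bar a}\operatorname{avg}_j\Lambda_v(1)$$
to additive accuracy $\varepsilon$. For fixed $J$, this is a semidefinite program of polynomial size.

**Output.** Realize each $\Lambda_v$ by a measure $\pi_v$ using Lemma 4. Define
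$$\pi^u=\sum_{j\ge i}\operatorname{avg}_{j|u}\pi_v,\qquad \pi=\pi^{\rm root},\qquad \bar\pi=\pi/\pi(1),$$
with $\bar\pi=\delta_0$ if $\pi=0$. Sample from $\bar\pi$ with probability $1-\varepsilon$, and from $p^{\rm G}$ otherwise. The output law is $p=(1-\varepsilon)\mathbb E\bar\pi+\varepsilon p^{\rm G}$.

The measure $\pi^u$ is supported within distance $24d^4Ls_i$ of $c_u$. By Taylor's theorem,
$$\|\pi_v(\phi_u)-\Lambda_v(\phi_u)\|\lesssim(s_j/s_i)^4\Lambda_v(1).$$
Since $\Lambda_v(1)\le4^J$ and $s_i^a(s_j/s_i)^8\le s_j^{\bar a}$, it follows that
$$s_i^a\operatorname{avg}_i\|\pi^u(\phi_u)-A_u\|^2\lesssim\sum_js_j^{\bar a}\operatorname{avg}_j\Lambda_v(1). \tag{11}$$
This holds for any feasible $\Lambda$ and any realizing measures with the supports allowed by Lemma 4.

### B.5 The program has a small value

We construct a feasible point from $Q$. It is used only in the analysis, and unmarked expectations are under $P$.

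Let $g_j$ be the density of the $j$th transition of $Q$ with respect to that of $P$. Let $\Delta_j(\omega_{j-1})$ be the squared Hellinger distance between these transitions. Set
$$\ell_j=g_j\mathbf 1\{g_j\le4\},\qquad G_j=\ell_1\cdots\ell_j,\qquad G_0=1 .$$
Then $G_j\le\min(4^J,dQ_j/dP_j)$. The triangle inequality for $H$ and (10) give
$$\mathbb E[G_{j-1}\Delta_j]\le\mathbb E_Q\Delta_j\le\big(H(Q_j,P_j)+H(Q_{j-1},P_{j-1})\big)^2\lesssim\varepsilon s_j^{-a}. \tag{12}$$
Pointwise,
$$(1-\ell_j)^2\le9(1-\sqrt{g_j})^2,\qquad g_j-\ell_j\le4(1-\sqrt{g_j})^2 .$$
Applying the first inequality to the increments of $G$ yields
$$\mathbb E(1-G_j)^2\lesssim\varepsilon s_j^{-a}. \tag{13}$$

Let $\nu_j=Q(x\in\cdot\mid\omega_j)$ where $G_j>0$, and $\nu_j=\delta_{c_j}$ elsewhere. Define
$$\alpha_J=G_J\nu_J,\qquad \alpha_j=G_j\nu_j-\mathbb E[G_{j+1}\nu_{j+1}\mid\omega_j]\quad(j<J).$$
The tower property and $\ell_{j+1}\le g_{j+1}$ show that $0\le\alpha_j\le G_j\nu_j$. Thus these measures, evaluated at the nodes, form a feasible point. Telescoping gives
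$$G_i\nu_i=\sum_{j\ge i}\mathbb E[\alpha_j\mid\omega_i],\qquad q=\sum_{j<i}\mathbb E\alpha_j+\mathbb E[G_i\nu_i]. \tag{14}$$

For $j<J$, the second pointwise inequality gives $\alpha_j(1)\le4G_j\Delta_{j+1}$. Hence $\mathbb E\alpha_j(1)\lesssim\rho^{-a}\varepsilon s_j^{-a}$. This also holds for $j=J$, because $s_J^a=\varepsilon$. Therefore
$$s_j^{\bar a}\,\mathbb E\alpha_j(1)\lesssim\rho^{-a}\varepsilon s_J^{\bar a-a}=\eta. \tag{15}$$

Next consider the estimates. Given the history at $u$, the variance of $\hat m_u$ is $\lesssim1/N$. Its bias relative to $\nu_u(\phi_u)$ is always $\lesssim1$. When $G_u>0$, the bias is $\lesssim\sqrt{\Delta_{i+1}}$, because the estimate is unbiased under $Q$. In either case it is $\lesssim|1-G_u|+G_u\sqrt{\Delta_{i+1}}$. By (12) and (13),
$$\mathbb E\|\hat m_u-\nu_u(\phi_u)\|^2\lesssim\eta s_i^{-a}. \tag{16}$$

Similarly, $\sum_{j\ge i}\operatorname{avg}_{j|u}\alpha_v(\phi_u)$ has conditional mean $G_u\nu_u(\phi_u)$ by (14). Its conditional variance is $\lesssim1/N$, since the $N$ subtrees are independent. Combining this with (11), (13), (15) and (16) shows that $\mathbb E\Phi\lesssim\eta$ at our feasible point.

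The computed solution therefore also has $\mathbb E\Phi\lesssim\eta$. Applying (11) and (16) to it gives, for $i<J$ and $j\le J$,
$$\mathbb E\operatorname{avg}_i\|\pi^u(\phi_u)-\nu_u(\phi_u)\|^2\lesssim\eta s_i^{-a},\qquad \mathbb E\operatorname{avg}_j\pi_v(1)\lesssim\eta s_j^{-a}. \tag{17}$$

### B.6 From moments to the augmented divergence

**Lemma 5.** *Let $\mu$ be a probability measure and $\mu'$ a measure of mass $\lesssim1$, both supported within $24d^4Ls_i$ of $c_u$. If $\sigma\ge s_i/\rho$, then*
$$\int\frac{(\mu_\sigma-\mu'_\sigma)^2}{\mu_\sigma}\lesssim(1-\mu'(1))^2+\frac{s_i^2}{\sigma^2}\Big(\|\mu(\phi_u)-\mu'(\phi_u)\|^2+\varepsilon\Big).$$

*Proof.* In the variable $y=(x-c_u)/\sigma$, both supports lie in the ball of radius $d^{-1/2}$. The density of $\mathcal N(y,I)$ relative to $\mathcal N(0,I)$ is $\exp(\langle z,y\rangle-\|y\|^2/2)$. On this ball it is at least $\exp(-\|z\|/\sqrt d-1/2)$.

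Its Taylor coefficients in $y$ through degree $R$ are $\lesssim(1+\|z\|)^R$. On the supports, the remainder is
$$\lesssim(s_i/\sigma)^{R+1}(1+\|z\|)^{R+1}e^{\|z\|/\sqrt d}.$$
Integrate the expansion against $\mu-\mu'$, square, and divide by the lower bound. The result follows because $\rho^{2R}\le\varepsilon$ and $\mathbb E[(1+\|z\|)^{2R+2}e^{3\|z\|/\sqrt d}]\lesssim1$ for standard Gaussian $z$. ∎

The left side bounds $H^2(\mu_\sigma,\mu'_\sigma)$. When $\mu'$ is a probability measure, it also bounds $\mathrm{KL}(\mu'_\sigma\|\mu_\sigma)$. We now split the noise levels into three ranges.

**Intermediate noise.** Let $1\le i<J$ and $\sigma\in(s_{i-1},s_{i-2}]$. Compare the decomposition of $q$ in (14) with
$$\mathbb E\pi=\sum_{j<i}\mathbb E\operatorname{avg}_j\pi_v+\mathbb E\operatorname{avg}_i\pi^u .$$
By subadditivity of $H^2$, the terms with $j<i$ cost at most their total mass. This is $\lesssim\eta s_i^{-a}$ by (15) and (17). By convexity, the remaining terms cost at most
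$$2\,\mathbb E(1-\sqrt{G_i})^2+2\,\mathbb E\operatorname{avg}_iH^2\big((\nu_u)_\sigma,(\pi^u)_\sigma\big)\lesssim\eta s_i^{-a},$$
using (13), Lemma 5 and (17).

Normalization costs $H^2(\mathbb E\pi,\mathbb E\bar\pi)\le\mathbb E(1-\pi(1))^2\lesssim\eta$, by the constant monomial at the root in (17). Mixing in $p^{\rm G}$ costs at most $2\varepsilon$. Thus $H^2(q_\sigma,p_\sigma)\lesssim\eta s_i^{-a}$.

Since $p\ge\varepsilon p^{\rm G}$, (8) and (9) give the same bound for $\mathrm{KL}(q_\sigma\|p_\sigma)$. The interval has weight at most $W(s_{i-2})\lesssim\rho^{-2a-1}s_i^a$. These intervals therefore contribute $\lesssim\rho^{-2a-1}\eta$ in total.

**High noise.** Let $\sigma>1/\rho$, and let $\phi=\phi_{\rm root}$. Since $\pi=\pi(1)\bar\pi$, (17) gives $\mathbb E\|\bar\pi(\phi)-q(\phi)\|^2\lesssim\eta$. Apply Lemma 5 with $\mu=\bar\pi$ and $\mu'=q$. Convexity of KL and (8) yield $\mathrm{KL}(q_\sigma\|p_\sigma)\lesssim\eta/\sigma^2$. Because $\int_1^\infty\sigma^{-2}dW<\infty$, this range contributes $\lesssim\eta$.

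**Low noise.** For $\sigma\le s_{J-2}$, use
$$\mathrm{KL}(q_\sigma\|p_\sigma)\le\log(1/\varepsilon)+\tfrac d2\log(1+\sigma^{-2}).$$
Summing over dyadic intervals, with $W(\sigma)\le C\sigma^a$, bounds the contribution by $\lesssim s_{J-2}^a=\rho^{-2a}\varepsilon$.

The three bounds prove (7), and hence Theorem 1(i). ∎

## Appendix C: Finite precision

For the complexity statements, a denoiser has a precision $K$. It clips its inputs to $[-2^K,2^K]$, rounds them down to multiples of $2^{-K}$, and returns such multiples. An efficient sampler is a randomized Turing machine running in time polynomial in $d$, $1/\varepsilon$ and $K$. It outputs a rational mean and variance, and the sample is drawn from that isotropic Gaussian. Zero variance is allowed.

**Upper bound.** The query points in Appendix B have densities. Simulation with polynomially many bits therefore reproduces all rounded queries except with probability $\varepsilon^2$, and the clipping keeps $\bar\pi$ bounded on the exceptional event.

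In scaled moment coordinates, the feasible set is bounded and contains a ball of inverse-polynomial radius around the uniform measures. The ellipsoid method thus applies. Mixing each pseudo-measure with an $\varepsilon^2$ fraction of the uniform measure makes the covariance in Lemma 4 polynomially well conditioned. The analysis needs the scaled moments only to additive accuracy $\varepsilon$.

**Lower bounds.** Take $K=10k$. Let each block denoiser return scaled signs for $\sigma<2^{-k}$ and zero for $\sigma>2^k$, and round its inputs and outputs in between. The amplitudes and noise thresholds are dyadic, and rounding down preserves signs. Since (6) holds pointwise and the posterior mean is Lipschitz in $h$, the excess loss grows by at most $\operatorname{poly}(d)\,2^{-\Omega(k)}$. The signs of a Gaussian output can also be simulated with exponentially small error. Both reductions are unaffected.

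## Appendix D: Limitations

The lower bounds are worst-case statements about $D_w$ and about total variation after noise perturbation. They do not predict perceptual quality on natural images. The sampler establishes the optimal exponent, but its running time is a polynomial of high degree, and it may return points outside the data cube. If the weighting is cut off at a fixed $\lambda_{\max}$, then as $\varepsilon\to0$ it belongs to the last row of Table 1.
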